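# Gaussian approximation of empirical processes and of empirical risk minimization in convex hulls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare *empirical risk minimization* (ERM), for the quadratic risk in a convex class, with the minimizer of a gaussian process. We first prove a Komlós–Major–Tusnády theorem for arbitrary bounded classes. For $1\le p<2$, and up to logarithmic factors, $P_n-P$ has a uniform gaussian approximation with error $n^{-1/p}$ under every distribution if and only if the convex hull of the class has uniform entropy $\epsilon^{-p}$. It follows that ERM in such a hull is gaussian, up to an error polynomially smaller than the usual rate. Convex hulls of finite dictionaries have the critical exponent $p=2$, where uniform approximation fails. We show that ERM is nevertheless gaussian when the noise is non-degenerate. In a well-specified problem, this identifies its excess risk up to a factor $1+o(1)$ for every bounded dictionary, once that risk exceeds $1/n$ by logarithmic factors.

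## 1 Introduction and main results

This note concerns the exact behaviour of ERM in a convex class, and in particular in the convex hull of a dictionary.

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent copies of a couple $(X,Y)$ with law $P$, and let $P_n$ be their empirical measure. Let $K$ be a convex class of functions. We assume that $Y$ and the functions in $K$ are bounded by $1$; other bounds follow by scaling. Denote by $f^*$ the minimizer in $K$ of $R(f)=\mathbb E(Y-f(X))^2$, by $\hat f$ an empirical minimizer, and put $\mathcal E(f)=R(f)-R(f^*)$. With $h_f=2(Y-f^*)(f-f^*)$, the function $\hat f$ minimizes

$$\mathcal E(f)-\nu_f+(P_n-P)(f-f^*)^2,\qquad \nu_f=(P_n-P)h_f. \tag{1.1}$$

Let $G$ be the centered gaussian process with $\mathbb EG(h)G(h')=\mathrm{Cov}_P(h,h')$. The *gaussian counterpart* of $\hat f$ is the minimizer $f^G$ in $K$ of

$$\mathcal E^G(f)=\mathcal E(f)-\gamma_f,\qquad \gamma_f=n^{-1/2}G(h_f).$$

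It is a metric projection of gaussian data, an object for which sharp tools are available (cf. [12]). Set $e_n=\mathbb E\|f^G-f^*\|_2^2$, where $\|\cdot\|_2$ is the $L_2(P)$ norm.

When $K=\mathrm{conv}(F)$ and $|F|=M$, Lecué and Mendelson [21] proved that ERM attains the optimal rate of convex aggregation, up to a logarithmic gap that was later removed [20, 6]. They also found a dictionary on which its excess risk has order $(n\log(eM/\sqrt n))^{-1/2}$. This is smaller than the optimal rate and *decreases* with $M$. They explained the phenomenon by arguing that $\hat f$ behaves like $f^G$, and confirmed the prediction up to constants for a dictionary of independent functions. Their example shows that complexity estimates which hold up to constants do not determine even the order of the risk.

Our aim is to prove that $\hat f$ behaves like $f^G$ in general. Existing universality results for regression, such as [16], rely on structure like independent coordinates. The results of [3] give gaussian upper bounds for a different procedure.

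The most direct approach is to couple the whole empirical process with $G$. Say that a class $F$ satisfies $(E_p)$ if, for some $A$,

$$\log N\big(\mathrm{absconv}(F),L_2(Q),\epsilon\big)\le A\epsilon^{-p}$$

for all $0<\epsilon\le1$ and all finitely supported probability measures $Q$. Our first result shows that this condition determines the rate of such a coupling.

**Theorem A** *Let $1\le p<2$ and let $F$ be a class of functions bounded by $1$ on an arbitrary measurable space. If $F$ satisfies $(E_p)$, then for every probability measure $P$ and every $n\ge2$ there is a coupling of the sample and $G$ for which*

$$\mathbb E\sup_{f\in F}\big|(P_n-P)f-n^{-1/2}G(f)\big|\le C(A,p)\,n^{-1/p}\log^7n .$$

*Conversely, suppose that for every $P$ and every $n\ge1$ some coupling makes this expectation at most $Bn^{-1/p}$. Then $(E_p)$ holds with $C(B,p)\epsilon^{-p}\log(2/\epsilon)$ on the right-hand side.*

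For example, suppose that $F$ has uniform covering numbers $O(\epsilon^{-V})$ with $V\ge2$, as every VC class does. Then $(E_p)$ holds with $p=2V/(V+2)$ [28, Theorem 2.6.9], and the error is $n^{-1/2-1/V}\log^7n$.

To our knowledge, extensions of the theorem of Komlós, Major and Tusnády [19] with sharp exponents have required geometric assumptions on $F$ and $P$ [18, 26, 10]; see [5] for lower bounds. For arbitrary $P$, Berthet and Mason [7] obtained $n^{-1/2-1/(2+5V)}$ up to logarithms, an exponent improved in [9]. For classes with polynomial entropy, the bound in [7] gains only a power of $\log n$ over $n^{-1/2}$.

**Theorem B** *Let $1\le p<2$ and let $K$ be a convex class that satisfies $(E_p)$. For every $(X,Y)$ and $n\ge2$ there is a coupling for which*

$$\mathbb E\|\hat f-f^G\|_2^2\le\mathbb E\big[\mathcal E^G(\hat f)-\mathcal E^G(f^G)\big]\le C(A,p)\Big(n^{-1/p}+\sqrt{e_n/n}\Big)\log^7n .$$

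*Moreover, for $1\le p\le2$ and every large $n$, there are a couple $(X,Y)$ and a convex class satisfying $(E_p)$, with $A$ absolute, for which $\mathbb E\|\hat f-f^G\|_2^2\ge cn^{-1/p}$ under every coupling.*

The standard entropy bound gives $e_n\le Cn^{-2/(2+p)}$, and the error in Theorem B is polynomially smaller than this rate. The theorem covers monotone regression and convex aggregation over any VC dictionary, with arbitrary design and misspecification.

For finite dictionaries, the only exponent that holds with constants logarithmic in $M$ is $p=2$. Uniform approximation then fails: for the Walsh system, the error in Theorem A can be as large as $cn^{-1/2}$ under every coupling (Section 3.3). Nevertheless, the minimizers can still be coupled. Put

$$w_n=\mathbb E\max_{f\in K}\big(\gamma_f-\|f-f^*\|_2^2\big).$$

This is the localized gaussian complexity of the given problem, and $w_n\le C\sqrt{(\log M)/n}$.

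**Theorem C** *For every $\sigma>0$ there is a constant $C(\sigma)$ with the following property. Let $n,M\ge2$, let $K$ be the convex hull of $M$ functions bounded by $1$, and assume that $\mathrm{Var}(Y|X)\ge\sigma^2$. There is a coupling for which*

$$\mathbb E\|\hat f-f^G\|_2^2\le C(\sigma)\Big(\log M\sqrt{\frac{w_n}n}+\frac{\log^2M}n\Big)\log^{12}n .$$

*If in addition $\mathbb E(Y|X)\in K$, then*

$$\mathbb E\Big(\sqrt{\mathcal E(\hat f)}-\sqrt{e_n}\Big)^2\le C(\sigma)\Big(\sqrt{\frac{e_n\log^3M}n}+\frac{\log^2M}n\Big)\log^{12}n .$$

In the second case, $\mathcal E(\hat f)/e_n\to1$ in probability whenever $ne_n/(\log^3M\log^{24}n)\to\infty$. No condition is imposed on the dependence between the elements of the dictionary or on their Gram matrix. In particular, the phenomenon found in [21] occurs for every bounded orthonormal system and has an exact constant, although our range of $M$ is smaller than theirs.

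**Corollary 1.1** *Fix $b\ge1$. Let $F=\{0,\pm\phi_1,\dots,\pm\phi_M\}$, where the $\phi_j$ are orthonormal and $|\phi_j|,|Y|\le b$. Assume that $\mathbb E(Y|X)=0$ and $\mathbb E(Y^2|X)=1$. If $n\to\infty$, $M/\sqrt n\to\infty$ and $\log M\le n^{1/8}$, then ERM in $\mathrm{conv}(F)$ satisfies*

$$R(\hat f)-\min_{f\in F}R(f)=(1+o_P(1))\sqrt{\frac2{n\log(M/\sqrt n)}} .$$

We have not optimized the logarithmic factors, and we do not claim that the square-root terms in Theorems B and C are optimal.

We end with notation. The constants $c,C$ may change from line to line, and may depend on $A,p$ when $(E_p)$ is assumed. We write $|\cdot|$ for the Euclidean norm and $g,g'$ for independent standard gaussian vectors. Put $S_n=n(P_n-P)$. Let $N_\infty(F,u,m)$ be the largest covering number of $F$ at scale $u$ in the maximum norm on $m$ points, and let $\mathrm{vc}(F,u)$ be the shattering dimension at scale $u$. As usual, classes are assumed to have a countable pointwise dense subset, and minimizers are assumed to exist and be measurable.

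The function $\mathcal E(f)-\|f-f^*\|_2^2$ is affine and non-negative on $K$. Hence, if $U$ is affine and $f_U$ maximizes $U-\mathcal E$ in $K$, then

$$\|f-f_U\|_2^2\le(U-\mathcal E)(f_U)-(U-\mathcal E)(f),\qquad f\in K. \tag{1.2}$$

## 2 On the complexity of a convex hull at different scales

This section describes the idea behind the proofs and is not used in them.

Sharp central limit theorems for maxima of finitely many bounded sums were obtained recently [2, 13]. Applied to a net of cardinality $e^k$, such results can at best give an error of order $k/n$. Under $(E_p)$, passing to the net costs $k^{1/2-1/p}/\sqrt n$, and the two terms balance at $n^{-2/(2+p)}$. For a dictionary, Maurey's net costs $(\log M)/k$, and the balance is $\sqrt{(\log M)/n}$. In both cases the error is as large as the risk one wants to compute.

The loss occurs because most of the $k$ bits describe very small parts of the function. The error made in replacing a summand by a gaussian is a third derivative, which is a *symmetric* trilinear form. We split the summand into components of different scales. In each resulting term we use the Lipschitz property on the finest component, and gaussian smoothing on the other two. The scale described by $k\le n$ parameters then costs $k^{-1/p}\cdot k/n$ rather than $k/n$.

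In Theorem A the components come from subspaces. For a finite dictionary no fixed subspace is adequate, because ERM selects a face of the hull that depends on the data. There the components come from a Markov generator on the net, built from the Hessian of a smoothed maximum.

## 3 Proof of the strong approximation theorem (Theorem A)

Given a seminorm $\|\cdot\|$ on a finite-dimensional space, let $\mathcal W(U,V)$ be the infimum of $\mathbb E\|U-V\|$ over all couplings. By Kantorovich duality, it is the supremum of $\mathbb E\psi(U)-\mathbb E\psi(V)$ over $1$-Lipschitz functions $\psi$.

### 3.1 Sums over fixed points

The next lemma uses gaussian interpolation, as in Euclidean transport bounds such as [8], together with the following inequality of Maurey and Pisier [24]. If $\Theta$ is a smooth map with Jacobian $J$, then

$$\mathbb E\|\Theta(g)-\mathbb E\Theta(g)\|\le\frac\pi2\,\mathbb E\|J(g)g'\|. \tag{3.1}$$

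**Lemma 3.1** *Let $\|\cdot\|$ be a seminorm on $\mathbb R^d$ and put $\lambda=\mathbb E\|g\|$. Let $v_1,\dots,v_m$ satisfy $|v_i|\le1$. Let $\xi_i$ be independent and centered, with variance $1$ and $|\xi_i|\le3$. Then*

$$\mathcal W\Big(\sum_i\xi_iv_i,\sum_ig_iv_i\Big)\le C\lambda\log^{5/2}(2m).$$

**Proof.** By comparison of covariances, $\mathbb E\|Bg\|\le\lambda\|B\|_{op}$ for every matrix $B$. In particular, $\|v\|\le C\lambda|v|$. Put $L=\lceil\log_2(2m)\rceil$ and $\Sigma=\sum_iv_iv_i^T$, and define

$$\Lambda_t=t\Sigma+LI,\qquad V_t=\sqrt{1-t}\sum_i\xi_iv_i+\Lambda_t^{1/2}g .$$

The vectors $V_{1/m}$ and $V_1$ are within distance $C\lambda\sqrt L$ of the two sums in the statement. It therefore suffices to prove that $|\frac d{dt}\mathbb E\psi(V_t)|\le C\lambda L^{3/2}/t$ for every $1$-Lipschitz $\psi$.

Fix $0<t<1$. Write $\Lambda=\Lambda_t$, $\Phi(x)=\mathbb E\psi(x+\Lambda^{1/2}g)$ and $S=\sqrt{1-t}\sum_i\xi_iv_i$. Let $\xi_i^*$ be independent of everything else and have the zero-bias distribution of $\xi_i$ [15]. Thus $|\xi_i^*|\le3$, and $\mathbb E\xi_i\varphi(\xi_i)=\mathbb E\varphi'(\xi_i^*)$ for smooth $\varphi$. With $b_i=\sqrt{1-t}(\xi_i^*-\xi_i)$,

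$$\frac d{dt}\mathbb E\psi(V_t)=\frac12\sum_i\mathbb E\big(\nabla^2\Phi(S)-\nabla^2\Phi(S+b_iv_i)\big)[v_i,v_i].$$

Hence it is enough to show that, for every $x$ and all numbers $|b_i|,|c_i|\le6$,

$$\Big|\sum_ib_i\nabla^3\Phi(x+c_iv_i)[v_i,v_i,v_i]\Big|\le C\lambda L^{3/2}/t. \tag{3.2}$$

Cover the spectrum of $\Lambda$ by the intervals $[\mu,2\mu)$, where $\mu=2^aL$ and $0\le a\le L$. By telescoping and symmetry, $[v,v,v]$ may be replaced by a sum of $3(L+1)$ terms $[\Pi v,\Pi'v,\Pi''v]$. Here $\Pi$ is the spectral projection for $[\mu,2\mu)$, and each of $\Pi',\Pi''$ is the spectral projection for $[\mu,\infty)$ or for $[2\mu,\infty)$.

Fix one such term. Put $y_i=\Lambda^{-1/2}v_i$, $y_i'=\Pi'y_i$ and $y_i''=\Pi''y_i$, so that

$$|y_i|\le L^{-1/2},\qquad |y_i'|,|y_i''|\le\mu^{-1/2}.$$

Differentiate twice in $y$ the identity

$$\nabla\Phi(x+\Lambda^{1/2}y)=\mathbb E\,\nabla\psi(x+\Lambda^{1/2}g)\,e^{\langle y,g\rangle-|y|^2/2}.$$

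It follows that the contribution of our term to (3.2) is at most $\mathbb E\|\Theta(g)\|$, where $\Theta=\sum_i\theta_i\Pi v_i$ and

$$\theta_i(g)=b_i\Big(\langle y_i',g-c_iy_i\rangle\langle y_i'',g-c_iy_i\rangle-\langle y_i',y_i''\rangle\Big)e^{c_i\langle y_i,g\rangle-c_i^2|y_i|^2/2}.$$

Each $\theta_i$ has mean zero, and $\nabla\theta_i=\alpha_iy_i+\alpha_i'y_i'+\alpha_i''y_i''$ with scalar coefficients. Let $\chi$ be $1$ plus the largest absolute value of the coordinates of $g$ in the $3m$ directions $y_i,y_i',y_i''$. All these coefficients are bounded by

$$C\Big(\frac\chi{\sqrt\mu}+\frac{\chi^2}\mu\Big)e^{6\chi/\sqrt L}.$$

Since $\mu\ge L$ and $\chi/\sqrt L$ has a uniformly subgaussian tail, this bound has expectation at most $C\sqrt{L/\mu}$.

The matrix with columns $\Pi v_i$ has norm at most $\sqrt{2\mu/t}$, because $t\Sigma\preceq\Lambda$. For the same reason, the matrices with columns $y_i$, $y_i'$ or $y_i''$ have norm at most $t^{-1/2}$. Thus the Jacobian of $\Theta$ satisfies $\mathbb E\|J(g)\|_{op}\le C\sqrt L/t$. By (3.1), $\mathbb E\|\Theta(g)\|\le C\lambda\sqrt L/t$. Summing over the terms proves (3.2). ∎

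To apply the lemma we use the following result from [25, Theorem 9.1]; see also [22, Lemma 2.1]. Let $\|\cdot\|$ be the support function of a compact symmetric convex subset of a Euclidean space, and let $\epsilon_j$ be the dyadic entropy numbers of that set. For every $k\ge1$ there is a subspace $E$ of dimension less than $k$ such that

$$\mathbb E\|\Pi_{E^\perp}g\|\le C\sum_{j\ge ck}j^{-1/2}(1+\log j)\,\epsilon_j. \tag{3.3}$$

From now on $F$ is finite and satisfies $(E_p)$. We write $\|\mu\|=\max_{f\in F}|\mu(f)|$ for a signed measure $\mu$, and put $\alpha=1-1/p\in[0,1/2)$. The factorization in the next proof is in the spirit of those used for vector balancing [14].

**Lemma 3.2** *For any points $z_1,\dots,z_m$ and any $\xi_i$ as in Lemma 3.1,*

$$\mathcal W\Big(\sum_i\xi_i\delta_{z_i},\sum_ig_i\delta_{z_i}\Big)\le Cm^\alpha\log^6(2m).$$

**Proof.** Give $\mathbb R^m$ the seminorm $\|x\|=\|\sum_ix_i\delta_{z_i}\|$, and let $L=\lceil\log_2(2m)\rceil$. By $(E_p)$, the entropy numbers in (3.3) satisfy $\epsilon_j\le C\sqrt m\,j^{-1/p}$. Apply (3.3) with $k=1,2,4,\dots$ and take sums of the resulting subspaces. This gives $\{0\}=E_0\subset\dots\subset E_L=\mathbb R^m$ with $\dim E_j\le2^{j+1}$, such that the projection $\Pi_j$ onto $E_{j+1}\ominus E_j$ satisfies

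$$\mathbb E\|\Pi_jg\|\le C\sqrt m\,2^{j(1/2-1/p)}(j+1).$$

Let $B=\sum_{j<L}(8L2^j/m)^{1/2}\Pi_j$. Then

$$\mathbb E\|Bg\|\le Cm^\alpha L^{5/2},\qquad \mathrm{tr}\,B^{-2}\le m/2.$$

Consequently, at least half of the columns of $B^{-1}$ have Euclidean norm at most $1$. Apply Lemma 3.1 to these columns with the seminorm $x\mapsto\|Bx\|$. It couples the corresponding part of the sum with error $Cm^\alpha L^5$. Repeat the construction, independently, on the remaining points. At most $L$ rounds are needed. ∎

### 3.2 The upper bound

Replacing each $f$ by $(f-Pf)/2$ only changes the constant in $(E_p)$, so we may assume that the functions are centered. By Dudley's inequality, $\mathbb E\|G\|\le C$.

First consider a Poisson sample. Fix $t\ge1$, and let $\Xi_i$ be a Poisson point process with intensity $2^itP$. With independent random signs $\varepsilon_z$, put

$$U_i=\sum_{z\in\Xi_i}(2^{-i}+a_i\varepsilon_z)\delta_z,\qquad a_i^2=2^{-i}-4^{-i}.$$

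As a vector in $\mathbb R^F$, each $U_i$ is centered and compound Poisson, and has the covariance of $\sqrt tG$. Its jumps tend to zero uniformly, so $\mathcal W(U_i,\sqrt tG)\to0$.

Realize $\Xi_i$ by retaining the points of $\Xi_{i+1}$ according to independent Bernoulli$(1/2)$ variables $\eta_z$. Then

$$U_i=2^{-i-1}\sum_{z\in\Xi_{i+1}}\delta_z+\sum_{z\in\Xi_{i+1}}\big(2^{-i}(\eta_z-\tfrac12)+a_i\eta_z\varepsilon_z\big)\delta_z .$$

The weights in the last sum are independent and centered. They have variance $4^{-i-1}+a_i^2/2=a_{i+1}^2$ and are bounded by $3a_{i+1}$. The vector $U_{i+1}$ has the same form, with weights $a_{i+1}\varepsilon_z$. Applying Lemma 3.2 to both, conditionally on $\Xi_{i+1}$, gives

$$\mathcal W(U_i,U_{i+1})\le C2^{-i/2}(2^it)^\alpha\log^6(2^{i+1}t).$$

Since $\alpha<1/2$, these bounds are summable, and

$$\mathcal W(U_0,\sqrt tG)\le Ct^\alpha\log^6(2t). \tag{3.4}$$

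Now put $D(n)=\mathcal W(S_n,\sqrt nG)$. Use (3.4) with $t=n/2$ to couple a Poisson sample, of size $N$, with $\sqrt tG$. Given this pair, draw $m=(n-N)_+$ further points and couple their sum optimally with $\sqrt mG'$. The conditional law of $G'$ is always that of $G$, so $G'$ is independent of the first pair. If $N>n$, discard $N-n$ points.

This produces a sample of size $n$, and $\sqrt t(G+G')$ has the law of $\sqrt nG$. We have $\mathbb E|\sqrt m-\sqrt t|\le1$, $\mathbb E(N-n)_+\le C$ and $\mathbb P(m>3n/4)\le e^{-cn}$. Since also $D(m)\le Cn$,

$$D(n)\le Cn^\alpha\log^6n+\max_{m\le3n/4}D(m).$$

Iteration gives $D(n)\le Cn^\alpha\log^7n$, which is the claim for finite $F$.

The bound does not depend on $|F|$. For a countable class, take a weak limit point in $\mathbb R^F\times\mathbb R^F$ of couplings for increasing finite subclasses. The general case follows from pointwise density and the $L_2(P)$-continuity of $G$. ∎

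### 3.3 The converse

Suppose that $\mathrm{absconv}(F)$ $u$-shatters $d\ge32$ points. By symmetry and convexity, every signed measure on these points satisfies $\sup_F|\mu(f)|\ge u\|\mu\|_1$. Let $P$ be uniform on them, and let $n=\lfloor d/32\rfloor$. Then

$$\|S_n\|_1\le2n,\qquad \mathbb E\|\sqrt nG\|_1=\sqrt{2n(d-1)/\pi}\ge4n .$$

Under every coupling, the expectation in Theorem A is therefore at least $2u$. Hence $2u\le Bn^{-1/p}$, which gives $\mathrm{vc}(\mathrm{absconv}(F),u)\le C(B,p)u^{-p}$. The conclusion follows from the inequality

$$\log N(K,L_2(Q),\epsilon)\le C\,\mathrm{vc}(K,c\epsilon)\log(2/\epsilon),$$

which holds for every class $K$ bounded by $1$ [23]. ∎

The absolutely convex hull of the Walsh system on $d$ points contains every function bounded by $d^{-1/2}$. For that system, the same argument gives the lower bound $cn^{-1/2}$ mentioned in the introduction.

## 4 Proof of Theorem B

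The following estimate controls the last term in (1.1). It is of a standard type (cf. [4]), and is proved in the Appendix.

**Lemma 4.1** *Suppose that $V\ge1$ and $\log N_\infty(K,u,n)\le V/u^2$ for $n^{-1/2}\le u\le1$. There is a random variable $\zeta\ge0$, with $\mathbb E\zeta^2\le CV(\log^3n)/n$, such that*

$$|(P_n-P)(f-f^*)^2|\le\zeta\big(\|f-f^*\|_2+\zeta\big)\quad\text{for all }f\in K.$$

Let $U$ be affine, put $\epsilon=\sup_K|\nu-U|$, and let $\eta=(U-\mathcal E)(f_U)-(U-\mathcal E)(\hat f)$. Comparing (1.1) at $\hat f$ and at $f_U$, and using (1.2), we get

$$\eta\le2\epsilon+\zeta\big(\sqrt\eta+2\|f_U-f^*\|_2+2\zeta\big).$$

Therefore

$$\|\hat f-f_U\|_2^2\le\eta\le4\epsilon+4\zeta\|f_U-f^*\|_2+5\zeta^2. \tag{4.1}$$

**Proof of the upper bound.** A $u$-shattered set of $d$ points supports $e^{cd}$ functions that are $u$-separated in $L_2$. So $(E_p)$ implies $\mathrm{vc}(K,u)\le Cu^{-p}$. By [1],

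$$\log N_\infty(K,u,n)\le C\big(1+\mathrm{vc}(K,cu)\big)\log^2(2n/u),$$

and Lemma 4.1 applies with $V=C\log^2n$.

The class $\{h_f/8:f\in K\}$ is contained in $\frac12(Y-f^*)\,\mathrm{absconv}(K)$, and hence satisfies $(E_p)$. Theorem A provides a coupling with $\mathbb E\sup_K|\nu-\gamma|\le Cn^{-1/p}\log^7n$. Apply (4.1) with $U=\gamma$, and then the Cauchy–Schwarz inequality. ∎

This also locates the excess risk in a misspecified problem. Let $f_\tau^G$ minimize $\mathcal E-\tau\gamma$, and let $\eta=\mathcal E^G(\hat f)-\mathcal E^G(f^G)$. The optimality of $f_\tau^G$ gives $(\tau-1)(\mathcal E(\hat f)-\mathcal E(f_\tau^G))\le\tau\eta$. Thus, for $0<\epsilon<1$,

$$\mathcal E(f^G_{1-\epsilon})-\eta/\epsilon\le\mathcal E(\hat f)\le\mathcal E(f^G_{1+\epsilon})+2\eta/\epsilon .$$

**Proof of the lower bound.** Let $N=400n$ and $u=N^{-1/p}$. With probability $1/2$, set $(X,Y)=(0,0)$. Otherwise, let $X$ be uniform on $\{1,\dots,N\}$ and let $Y$ be an independent random sign. Consider

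$$K=\bigcup_{0\le a\le1}\big\{f:\ f(0)=3a\sqrt u,\ |f(i)|\le au\text{ for }1\le i\le N\big\}.$$

This class is convex and $f^*=0$. A grid in the maximum norm shows that it satisfies $(E_p)$ with an absolute constant.

Let $n_0$ be the number of observations at $0$. Since $\hat f$ has empirical risk no larger than that of $0$, its parameter satisfies $9a^2un_0\le2au(n-n_0)$. Hence $a\le1/3$ when $n_0\ge2n/5$.

In the gaussian problem, the maximum of $\gamma_f$ for a given $a$ is $au\beta$, where $\beta=2\sum_{i\le N}|g_i|/\sqrt{2Nn}$. Since $0\le\mathcal E\le5u$ on $K$, the parameter of $f^G$ is at least $1-5/\beta$.

With probability tending to one, $n_0\ge2n/5$ and $\beta\ge15$, whatever the coupling. On that event, $\|\hat f-f^G\|_2^2\ge u/2$. ∎

## 5 Proof for the convex aggregation problem (Theorem C)

### 5.1 Comparison of maxima

**Proposition 5.1** *Let $n\ge2$, and let $(h_s)_{s\in T}$ be functions bounded by $1$, with $\log|T|\le n$. Suppose that $\Gamma\ge1$ and that, for all $0<u\le1$,*

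$$\min\big\{\log|T|,\ \log N_\infty(\mathrm{conv}\{h_s\},u,n^5)\big\}\le\Gamma/u .$$

*Then, for every $a\in\mathbb R^T$,*

$$\Big|\mathbb E\max_s\big(S_n(h_s)+a_s\big)-\mathbb E\max_s\big(\sqrt nG(h_s)+a_s\big)\Big|\le C\Gamma\log^5n .$$

The log-concavity of smoothed softmax weights, used in Step 4, also appears in recent work on finite maxima (see [27]). Steps 5 and 6 are what allow $\Gamma$ to replace $\log|T|$.

**Proof.** *Step 1: reduction to a finite space.* Replace $P$ by the empirical measure of $m=n^5$ independent points. A sample of size $n$ from it repeats an index with probability at most $n^2/m$. All the means and covariances change, uniformly, by at most $C\sqrt{n/m}$ in expectation. So the first expected maximum changes on average by $O(1)$.

The same holds for the second one. Indeed, if two gaussian vectors in $\mathbb R^T$ have equal means and their covariances differ entrywise by at most $\Delta$, their expected maxima differ by at most $C\sqrt{\Delta\log|T|}$ [11].

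After centering and dividing by $2$, we may thus assume that the space is finite, that $Ph_s=0$, and that the entropy hypothesis holds for the maximum norm on the whole space. Write $h(z)=(h_s(z))_s\in\mathbb R^T$ and $G_s=\langle g,h_s\rangle$, with $g$ standard in $L_2(P)$. Dudley's inequality gives $\mathbb E\max_s|G_s|\le C\sqrt\Gamma$. In particular, we may assume that $n$ is large.

*Step 2: a nested softmax.* Let $L=\lceil\log_2n\rceil$. Intersecting covers gives nested partitions $\mathcal P_0=\{T\},\mathcal P_1,\dots,\mathcal P_{L+1}$, the last one into singletons. Each cell of $\mathcal P_k$, $k\le L$, has diameter at most $2^{1-k}$ in the maximum norm and at most $\exp(2^{k+1}\Gamma)$ children. Put $\tau_k=(L+1)^22^{1-k}$, and define on $\mathbb R^T$

$$\phi_{\{s\}}(v)=v_s,\qquad \phi_A=\tau_k\log\sum_{B\text{ child of }A}e^{\phi_B/\tau_k}\quad(A\in\mathcal P_k).$$

The function $\phi=\phi_T$ satisfies $0\le\phi(v)-\max_sv_s\le4\Gamma(L+1)^3$. Its gradient $(p_s)$ is a probability vector. If $A_k$ denotes the cell of $\mathcal P_k$ containing $s$, then

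$$\log p_s=\sum_{k=0}^L\frac{\phi_{A_{k+1}}-\phi_{A_k}}{\tau_k}=\frac{v_s}{\tau_L}-\frac{\phi}{\tau_0}-\sum_{k=1}^L\Big(\frac1{\tau_k}-\frac1{\tau_{k-1}}\Big)\phi_{A_k}.$$

By the second expression, $p_s$ is log-concave and non-increasing in $v_{s'}$ for $s'\ne s$. The derivative of $\phi_A$ along $h(z)$ is an average of the values $h_s(z)$, $s\in A$. So the first expression gives

$$|\partial_{h(z)}\log p_s|\le1/(L+1). \tag{5.1}$$

*Step 3: interpolation.* For $0<t\le2n$ and $v\in\mathbb R^T$, set $\Phi(v)=\mathbb E\phi(v+\sqrt tG)$ and

$$r(y)=\Phi(v+y)-\Phi(v)-\nabla\Phi(v)[y]-\tfrac12\nabla^2\Phi(v)[y,y].$$

We will prove that, uniformly in $v$,

$$P|r(h)|\le C\min\{1,\Gamma L^4/t\}. \tag{5.2}$$

Assume this for now, and let $N(\cdot)$ be a Poisson process of rate one. For $\theta<\mu\le2n$, the derivative in $\theta$ of $\mathbb E\phi(a+S_{N(\theta)}+\sqrt{\mu-\theta}\,G)$ equals $\mathbb E\,Pr(h)$, with $t=\mu-\theta$ and $v=a+S_{N(\theta)}$. Integrating (5.2) proves the proposition with $S_{N(\mu)}$ and $\sqrt\mu G$ in place of $S_n$ and $\sqrt nG$.

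The sequence $k\mapsto\mathbb E\max_s(S_k(h_s)+a_s)$ is non-decreasing, with increments at most $1$. Up to $O(1)$, its value at $n$ therefore lies between the Poisson values at $\mu_\pm=n\pm C\sqrt{n\log n}$. Replacing $\mu_\pm$ by $n$ changes the gaussian value by at most $C\sqrt{\Gamma\log n}$. It remains to prove (5.2).

*Step 4: a Markov generator.* Let $\lambda=\nabla\Phi(v)$ and $H=\mathrm{diag}(\lambda)^{-1}\nabla^2\Phi(v)$. Write $\|\cdot\|_\lambda$ for the $L_2(\lambda)$ norm on $\mathbb R^T$. The Hessian is symmetric, its rows sum to zero, and its off-diagonal entries are non-positive. Hence $-H$ is a Markov generator, reversible with respect to $\lambda$.

By Prékopa's theorem each $\partial_s\Phi$ is log-concave, so $\partial_s\Phi(v+y)\le\lambda_se^{(Hy)_s}$. Therefore

$$\partial_sr(y)\le\lambda_s\big(e^{(Hy)_s}-1-(Hy)_s\big).$$

Since $\sum_s\partial_sr=0$, we get $\sum_s|\partial_sr(y)|\le C\|Hy\|_\lambda^2$ whenever $\|Hy\|_\infty\le2$. If both $y$ and $y'$ satisfy this condition, then

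$$|r(y)-r(y')|\le C\|y-y'\|_\infty\big(\|Hy\|_\lambda^2+\|Hy'\|_\lambda^2\big). \tag{5.3}$$

Put $\ell(z)=Hh(z)$. By (5.1), $\|\ell(z)\|_\infty\le1/(L+1)$. Thus (5.3) gives $|r(h)|\le C$.

*Step 5: a resolvent estimate.* For $\tau>0$, the matrix $R=(I+\tau H)^{-1}$ is stochastic. Let $D=h-Rh=\tau R\ell$. We claim that, for $0<u\le1$,

$$P\|D1_{\{|D|>u\}}\|_\lambda^2\le C\tau^2\Gamma/(tu), \tag{5.4}$$

where the truncation acts on each coordinate.

Let $\theta(x)=x\min(|x|,u)^2$ and $q=P\langle\theta(D),D\rangle_\lambda$. Since $\theta$ is increasing and $-H$ is a reversible generator, $\langle\theta(D),HD\rangle_\lambda\ge0$. As $\tau\ell=D+\tau HD$, it follows that $q\le\tau P\langle\theta(D),\ell\rangle_\lambda$.

Given $g$, draw an index $J$ with probabilities $p_s(v+\sqrt tG)$. Then $J$ has law $\lambda$, and gaussian integration by parts gives $\mathbb E(g|J=s)=\sqrt t\,\ell_s$. Hence

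$$q\le\tau t^{-1/2}\,\mathbb E\langle g,\theta(D_J)\rangle. \tag{5.5}$$

We bound the right-hand side by chaining. Each function $D_s$ is a difference of two elements of $\mathrm{conv}\{h_s\}$, and there are at most $|T|$ of them. For $u_i=2^{-i}u$, they therefore have a $2u_i$-cover of size $\exp(2\Gamma/u_i)$. Soft thresholding the centers at level $2u_i$ gives approximations $D_s^i$ with $|D_s^i|\le|D_s|$ and $|D_s^i-D_s|\le4u_i$ pointwise.

Put $\omega_s=|D_s|\min(|D_s|,u)$, so that $\mathbb E\|\omega_J\|_2^2=q$. Since $|\theta'(x)|\le3\min(|x|,u)^2$,

$$|\theta(D_s^0)|\le u\,\omega_s,\qquad |\theta(D_s^i)-\theta(D_s^{i-1})|\le Cu_i\,\omega_s .$$

Any random vector $W$ with at most $N$ possible values satisfies $\mathbb E\langle g,W\rangle\le C(\mathbb E\|W\|_2^2\log(2N))^{1/2}$. Summing over the links,

$$\mathbb E\langle g,\theta(D_J)\rangle\le C\sqrt q\sum_{i\ge0}u_i\sqrt{\Gamma/u_i}\le C\sqrt{q\Gamma u}.$$

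With (5.5), this yields $q\le C\tau^2\Gamma u/t$. The left-hand side of (5.4) is at most $q/u^2$, which proves the claim.

*Step 6: a path from $0$ to $h$.* Let $R_j=(I+2^jH)^{-1}$ and $D^{(j)}=h-R_jh$. The identity $R_j-R_{j+1}=R_{j+1}(I-R_j)$ gives

$$h=D^{(-L)}+\sum_{j=-L}^{L-1}R_{j+1}D^{(j)}+R_Lh .$$

For $0\le k\le L$, define

$$y_k=R_Lh+\sum_{j=-L}^{L-1}R_{j+1}\big(D^{(j)}1_{\{|D^{(j)}|>2^{-k}\}}\big).$$

We have $\|D^{(j)}\|_\infty\le2^j\|\ell\|_\infty$. Also, $HR_{j+1}=2^{-j-1}(I-R_{j+1})$ has norm at most $2^{-j}$, both in the maximum norm and in $L_2(\lambda)$. Together with (5.4), this gives

$$\|h-y_k\|_\infty\le CL2^{-k},\qquad \|Hy_k\|_\infty\le(2L+1)\|\ell\|_\infty\le2,\qquad P\|Hy_k\|_\lambda^2\le CL^22^k\Gamma/t .$$

Apply (5.3) along the path $0,y_0,\dots,y_L,h$. After integration in $z$, each segment except the last contributes at most $CL^3\Gamma/t$. The last contributes at most $CL/n$. This proves (5.2). ∎

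### 5.2 From maxima to minimizers

We pass to minimizers through an optimal assignment, a device also used in [17].

**Lemma 5.2** *Let $U,V$ be integrable random vectors in $\mathbb R^T$ such that $\mathbb E\max(U+a)\le\mathbb E\max(V+a)+\delta$ for all $a$. Any random index $J$, defined jointly with $U$, can be coupled with $V$ so that $\mathbb EV_J\ge\mathbb EU_J-\delta$.*

**Proof.** By Kantorovich duality, the maximum of $\mathbb EV_J$ over couplings is $\inf_a\{\mathbb E\max(V+a)-\mathbb Ea_J\}$. Now use the hypothesis and the inequality $\max(U+a)\ge U_J+a_J$. ∎

To apply these results we must place the minimizers on low-dimensional faces of $K$. For the empirical problem, we do so by adding gaussian noise and then removing most of it by induction.

**Proof of Theorem C.** We may assume that $\log M\le n$. Maurey's sampling argument gives $\log N_\infty(K,u,n^5)\le Cu^{-2}\log M\log n$. Thus Lemma 4.1 holds with $\mathbb E\zeta^2\le C\log M(\log^4n)/n$.

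For an affine $U$ vanishing at $f^*$ and a set $T\subset K$, put

$$\Psi_T(U)=\max_T(U-\mathcal E),\qquad \Psi=\Psi_K,\qquad \Psi^0(U)=\max_{f\in K}\big(U_f-\|f-f^*\|_2^2\big).$$

These functionals are convex, and $0\le\Psi\le\Psi^0$. Contracting $K$ towards $f^*$ shows that $\Psi^0(\tau U)\le\tau^2\Psi^0(U)$ for $\tau\ge1$. Let $\gamma'$ be a copy of $\gamma$ independent of the sample, and set

$$U^\eta=\nu+\eta\gamma',\qquad \rho=\frac1n+\mathbb E\Psi^0(\nu)+w_n .$$

Then $\mathbb E\Psi^0(U^\eta)\le8\rho$ for $0\le\eta\le2$. Finally, let

$$k=\lceil12n\rho/\sigma^2\rceil,\qquad \Lambda=C(\sigma)\log M\log^6n,\qquad \delta=\Lambda\sqrt{\rho/n},$$

where $C(\sigma)$ is sufficiently large.

*Step 1: a net.* Let $K_k$ consist of $f^*$ and the convex combinations of at most $k+1$ elements of the dictionary. Let $T\subset K_k$ consist of $f^*$ and those combinations whose weights are multiples of $1/(n(k+1))$. Then $\log|T|\le Ck\log(Mn)$.

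Apply Proposition 5.1 to $(h_f/8)_{f\in T}$, conditionally on $\gamma'$, with $\Gamma=C(\log|T|\log M\log n)^{1/2}$. For every $\eta$ and $a$,

$$\Big|\mathbb E\max_T(U^\eta+a)-\mathbb E\max_T\big(\sqrt{1+\eta^2}\,\gamma+a\big)\Big|\le\delta. \tag{5.6}$$

If $\log|T|>n$, then (5.6) follows instead from $\mathbb E\max_K|\nu|+\mathbb E\max_K|\gamma|\le C\sqrt{(\log M)/n}\le\delta$.

*Step 2: small faces suffice.* Let $d(U)$ be the dimension of the face of $K$ whose relative interior contains $f_U$. Suppose that $U=\gamma$, or that $U=U^\eta$ with $\eta\le1$. We claim that

$$\mathbb Ed(U)\le k/2\quad\Longrightarrow\quad\mathbb E\Psi(U)\le\mathbb E\Psi_T(U)+\delta. \tag{5.7}$$

A maximizer $f$ of $U-\mathcal E$, over either $K$ or $K_k$, satisfies $U_f\ge\|f-f^*\|_2^2$. Hence $\|f-f^*\|_2^2\le\Psi^0(2U)\le4\Psi^0(U)$. By the Efron–Stein and gaussian Poincaré inequalities, the variance of the corresponding maximum is at most

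$$\frac Cn\,\mathbb E(P_n+P)(f-f^*)^2\le\frac Cn\big(\rho+\mathbb E\zeta^2\big).$$

By Markov's inequality and Carathéodory's theorem, the two maxima coincide with probability at least $1/2$. Their means therefore differ by at most $C((\rho+\mathbb E\zeta^2)/n)^{1/2}\le\delta/2$. Rounding the weights from $K_k$ to $T$ costs at most $C/n$ in expectation, and (5.7) follows.

*Step 3: the dimension of the face.* On $\mathrm{span}(K-f^*)$, identify $\gamma$ with a gaussian vector of covariance $\Sigma/n$. The assumptions on $Y$ give $4\sigma^2I\preceq\Sigma\preceq16I$.

Given the sample, the maximizer $f_\eta=f_{U^\eta}$ is the projection onto $K$ of a fixed point plus $\eta\gamma'/2$. Almost everywhere, the Jacobian of the projection onto a polytope is the orthogonal projection $\Pi$ onto the directions of the selected face. Integration by parts yields

$$\mathbb E\,\eta\gamma'_{f_\eta}=\frac{\eta^2}{2n}\mathbb E\,\mathrm{tr}(\Sigma\Pi)\ge\frac{2\sigma^2\eta^2}n\,\mathbb Ed(U^\eta).$$

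Put $a(\eta)=\mathbb E\Psi(U^\eta)$ and $b=\mathbb E\Psi(\gamma)$. Evaluating $U^{2\eta}-\mathcal E$ at $f_\eta$ gives

$$\mathbb Ed(U^\eta)\le\frac n{2\sigma^2\eta^2}\big(a(2\eta)-a(\eta)\big). \tag{5.8}$$

The same argument gives $\mathbb Ed(\gamma)\le2n\rho/\sigma^2\le k/2$. So (5.6), (5.7) and Jensen's inequality imply that $a(\eta)\ge a(0)\ge b-2\delta$ for every $\eta$.

*Step 4: removing the noise.* Call $\eta\in(0,1]$ *good* if $\mathbb Ed(U^\eta)\le k/2$. For a good $\eta$, (5.6), (5.7) and convexity give

$$a(\eta)\le\mathbb E\Psi\big(\sqrt{1+\eta^2}\,\gamma\big)+2\delta\le b+2\eta^2\rho+2\delta .$$

By (5.8), $\eta=1$ is good. If $2\eta$ is good and $\eta^2\rho\ge\delta$, then

$$a(2\eta)-a(\eta)\le8\eta^2\rho+4\delta\le12\eta^2\rho,$$

so $\eta$ is good as well. Repeated halving produces a good $\eta$ with $\eta^2\rho\le4\delta$. For this value,

$$b-2\delta\le a(0)\le a(\eta)\le b+10\delta. \tag{5.9}$$

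The argument so far applies equally with $\|f-f^*\|_2^2$ in place of $\mathcal E(f)$. In that case (5.9) gives $\mathbb E\Psi^0(\nu)\le w_n+10\delta$. Hence $\rho\le1/n+2w_n+10\Lambda\sqrt{\rho/n}$, and

$$\delta\le C\big(\Lambda\sqrt{w_n/n}+\Lambda^2/n\big). \tag{5.10}$$

*Step 5: the coupling.* Let $\tilde f$ maximize $U^\eta-\mathcal E$ over $T$. By (4.1) with $U=\nu$, and by (1.2), (5.9) and (5.7),

$$\mathbb E\|\hat f-f_0\|_2^2\le\delta,\qquad \mathbb E\|f_0-f_\eta\|_2^2\le a(\eta)-a(0)\le12\delta,\qquad \mathbb E\|f_\eta-\tilde f\|_2^2\le\delta .$$

Put $\tau=\sqrt{1+\eta^2}$. By (5.6) and Lemma 5.2, one can couple $\gamma$ with $\tilde f$, and hence with the sample, so that

$$\mathbb E\big(\tau\gamma_{\tilde f}-\mathcal E(\tilde f)\big)\ge a(\eta)-2\delta\ge b-4\delta .$$

Now write $\tau\gamma-\mathcal E=(2-\tau)(\gamma-\mathcal E)+(\tau-1)(2\gamma-\mathcal E)$. The last term has expectation at most $2\eta^2\rho\le8\delta$ at $\tilde f$. Since $b\ge0$ and $2-\tau\ge1/2$, we obtain $\mathbb E(\gamma_{\tilde f}-\mathcal E(\tilde f))\ge b-24\delta$. By (1.2), $\mathbb E\|\tilde f-f^G\|_2^2\le24\delta$. The first assertion follows from the triangle inequality and (5.10).

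*Step 6: the well-specified case.* Here $\mathcal E(f)=\|f-f^*\|_2^2$. Let $\bar d=\mathbb Ed(\gamma)$ and $g=\sqrt n\,\Sigma^{-1/2}\gamma$. Integration by parts gives

$$w_n\le\mathbb E\gamma_{f^G}\le8\bar d/n,\qquad \sigma\bar d/\sqrt n\le\mathbb E\langle g,f^G-f^*\rangle .$$

For a subset $S$ of the dictionary, let $\Pi_S$ be the projection onto $\mathrm{span}(S-f^*)$. A union bound gives $\mathbb E\max_S(|\Pi_Sg|^2-C|S|\log M)\le C$. The vector $f^G-f^*$ lies in such a span with $|S|\le d(\gamma)+1$. Thus

$$\sigma^2\bar d^2/n\le Ce_n(\bar d+1)\log M,$$

and so $w_n\le C(\sigma)(e_n\log M+1/n)$.

Finally, $\|f^G-f^*\|_2$ is a $2/\sqrt n$-Lipschitz function of $g$, so $\mathbb E(\|f^G-f^*\|_2-\sqrt{e_n})^2\le C/n$. The second assertion now follows from the first. ∎

## Appendix

**Proof of Lemma 4.1.** Let $Q(r)$ be the supremum of $|(P_n-P)u^2|$ over $u\in K-f^*$ with $\|u\|_2\le r$. For two such functions,

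$$\|u^2-v^2\|_{L_2(P_n)}\le2\big(r^2+Q(r)\big)^{1/2}\max_i|u-v|(X_i).$$

Symmetrization and Dudley's inequality, stopped at scale $n^{-1/2}$, give

$$\mathbb EQ(r)\le r_0\big(r^2+\mathbb EQ(r)\big)^{1/2},\qquad r_0=C\sqrt{V/n}\,\log n .$$

The Efron–Stein inequality gives $\mathrm{Var}\,Q(r)\le C(r^2+\mathbb EQ(r))/n$. Hence $\mathbb EQ(r)^2\le Cr^2r_0^2$ for $r\ge r_0$. With $r_k=2^kr_0$, the variable

$$\zeta=r_0+2\max_{0\le k\le1+\log_2n}Q(r_k)/r_k$$

has the required properties. ∎

**Proof of Corollary 1.1.** Here $f^*=0$, and the coefficient vector of $f^G$ is the projection of $g/\sqrt n$ onto the unit ball of $\ell_1^M$. With probability tending to one,

$$n\|f^G\|_2^2=\sum_j(|g_j|-t)_+^2,\quad\text{where }t>0\text{ solves}\quad\sum_j(|g_j|-t)_+=\sqrt n .$$

As $t\to\infty$, the moments $m_k(t)=\mathbb E(|g_1|-t)_+^k$ are asymptotic to $k!\,t^{-k}\mathbb P(|g_1|>t)$. Define $t_0$ by $Mm_1(t_0)=\sqrt n$. Then $t_0^2=(2+o(1))\log(M/\sqrt n)$ and $M\,\mathbb P(|g_1|>t_0)\to\infty$.

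At $t_0\pm\epsilon/t_0$, each moment equals $(e^{\mp\epsilon}+o(1))m_k(t_0)$. By Chebyshev's inequality, both sums are asymptotic to their means at these two points. Letting $\epsilon\to0$ and using monotonicity, we obtain

$$n\|f^G\|_2^2=(1+o_P(1))\,2\sqrt n/t_0 .$$

By Theorem C and the bound $w_n\le C(b)\sqrt{(\log M)/n}$,

$$\mathbb E\|\hat f-f^G\|_2^2\le C(b)\,n^{-3/4}\log^{5/4}M\,\log^{12}n=o\big((n\log M)^{-1/2}\big)$$

when $\log M\le n^{1/8}$. This proves the corollary. ∎
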